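\documentclass[a4paper,11pt]{scrartcl}
\addtokomafont{disposition}{\rmfamily}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\X}{\mathsf{X}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\begin{document}

\title{When Do Finitely Many Moment Conditions Identify a Regression Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
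\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
In a regression model for a functional such as the mean or a quantile, an estimating function is strict if its expectation vanishes at the true parameter and nowhere else, whatever the distribution of the covariates.
For analytic models with at least two effective covariates, we show that a smooth strict estimating function of some finite dimension exists locally if and only if the regression function solves an implicit equation that is linear in finitely many functions of the parameter.
Consequently, no finite set of smooth moment conditions identifies the logistic curve with unknown ceiling, the Box--Tidwell model or the CES production function under all covariate distributions, although a single loss function does.
\end{abstract}

\noindent\textit{MSC2020 classes:} 62F10; 62J02; 62P20; 14P20

\section{Introduction and informal statement of the main result}

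Let $T$ be a real-valued functional on a class $\F$ of distributions, for instance the mean, a quantile or an expectile.
A strict identification function $V(\xi,y)$ for $T$ has an expectation $\bar V(\xi,F)=\int V(\xi,y)\,\mathrm dF(y)$ whose only root is $\xi=T(F)$.
\citet{DFZa} show that such a function is essentially unique up to a factor that depends on $\xi$.
A principal use of identification functions is to estimate a regression model
\begin{equation}\label{eq:model}
T(F_{Y|X})=m(X,\theta_0).
\end{equation}
One chooses a vector $h(x,\theta)$ of instruments and applies Z- or GMM-estimation \citep{Hansen1982} to the moment conditions
\begin{equation}\label{eq:moments}
\E\big[h(X,\theta)\,V(m(X,\theta),Y)\big]=0.
\end{equation}
The same conditions underlie conditional calibration tests \citep{NoldeZiegel2017}.
However, strictness of $V$ does not prevent \eqref{eq:moments} from having roots other than $\theta_0$.

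M-estimation has no such defect.
Subject to integrability, a strictly consistent loss for $T$ singles out $\theta_0$ in every identified model and under every covariate distribution \citep[Theorem~1]{DFZb}.
The supplement to that paper and \citet[Section~4]{DFZc} point out that a corresponding theory of Z-estimation is missing.
Sufficient conditions for a unique root are discussed by \citet{NeweyMcFadden1994} and \citet{Komunjer2012}.
Multiple roots are a practical concern; see \citet{SmallWangYang2000} and, for recent evidence, \citet{YangKimoto2026}.
The closest earlier work is that of \citet{DominguezLobato2004}.
They give examples in which particular instruments, including the optimal ones, fail, and they turn to a continuum of moment conditions, as \citet{Bierens1990} did for testing.
Such examples leave open whether a better or longer finite list of instruments would always succeed.

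Theorem~\ref{thm} determines the models for which it does.
To describe it, let the covariates take values in $\X\subseteq\R^p$ and the response in an observation domain $\O$.
Let $T\colon\F\to\A\subseteq\R$ and $m\colon\X\times\Theta\to\A$, where $\Theta\subseteq\R^q$.
We write $\mathcal P(\theta_0)$ for the class of laws of $(X,Y)$ under which $X$ has a Lebesgue density, $F_{Y|X}\in\F$, and \eqref{eq:model} holds.

\begin{definition}[Estimating functions]\label{def:strict}
An \emph{estimating function} is a measurable map $\psi\colon\Theta\times\X\times\O\to\R^\ell$, with any finite $\ell$, such that $\bar\psi(\theta,x,F)=\int\psi(\theta,x,y)\,\mathrm dF(y)$ exists and is finite for all $\theta$, $x$ and $F\in\F$.
\begin{enumerate}[label=(\roman*)]
\item It is \emph{unbiased} if $\bar\psi(\theta,x,F)=0$ whenever $T(F)=m(x,\theta)$.
\item It is \emph{strict} if it is unbiased and, for $\theta\ne\theta_0$, no law in $\mathcal P(\theta_0)$ satisfies $\E\,\psi(\theta,X,Y)=0$.
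\end{enumerate}
\end{definition}

Thus a strict estimating function is a strict identification function for the vector-valued functional $\theta_0$.
The underlying class $\bigcup_{\theta_0}\mathcal P(\theta_0)$ is in general not convex, which is the situation excluded in \citet[Remark~5]{DFZa}.

\begin{definition}[Linearisable model]\label{def:lin}
The model $m$ is \emph{linearisable} if there are an integer $N$ and analytic functions $b_j$, $\phi_j$ such that, near some point $(x^*,m(x^*,\theta^*),\theta^*)$, the function
\begin{equation}\label{eq:Phi}
\Phi(x,\xi,\theta)=\sum_{j=1}^N b_j(x,\xi)\,\phi_j(\theta)
\qquad\text{satisfies}\qquad
\Phi(x,m(x,\theta),\theta)=0,\quad \partial_\xi\Phi>0.
\end{equation}
\end{definition}

If \eqref{eq:Phi} holds, it is easy to see that the instruments $b_j(x,m(x,\theta))$ give a strict estimating function near $(x^*,\theta^*)$.
The main result is the converse:
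\begin{quote}
\emph{If a model with at least two effective covariates is not linearisable, then every finite system of smooth unbiased moment conditions has a false root under some correctly specified law.}
\end{quote}
This holds however many conditions are used and however small $\X$ and $\Theta$ are made.
The criterion does not involve $T$, so it is the same for mean, quantile and expectile regression.

\begin{exmp}[Models for which finitely many conditions suffice]\label{ex:pos}
If $m=\sigma(\sum_jb_j(x)\phi_j(\theta))$ with a known link satisfying $\sigma'>0$, take $\Phi=\sigma^{-1}(\xi)-\sum_jb_j(x)\phi_j(\theta)$.
Rational models are linearised by clearing the denominator.
For example, the inhibition model $m=\theta_1x_1/(\theta_2+x_1+\theta_3x_2)$, with positive covariates and parameters, is identified by the instruments $(x_1,m,mx_1,mx_2)$.
In both cases no localisation is needed.
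More generally, every model that is algebraic in its parameter is linearisable.
\end{exmp}

\begin{exmp}[Models for which they do not]\label{ex:neg}
For $x\in(0,\infty)^2$ and $\theta\in(0,\infty)^4$, consider
\[
\frac{\theta_1}{1+e^{-\theta_2-\theta_3x_1-\theta_4x_2}},\qquad
\theta_1+\theta_2x_1^{\theta_3}+\theta_4x_2,\qquad
\big(\theta_1x_1^{\theta_3}+\theta_2x_2^{\theta_3}\big)^{1/\theta_4}.
\]
These are the logistic curve with unknown ceiling, the Box--Tidwell model, and the CES production function with unknown returns to scale.
Fix $x_2$ and $\theta_4$.
Then $1/m$, $m$ and $m^{\theta_4}$, respectively, have the form $\beta+\alpha e^{\lambda s}$, where $s$ is $x_1$ or $\log x_1$, and $(\alpha,\beta,\lambda)$ is a reparametrisation of $(\theta_1,\theta_2,\theta_3)$.
An equation \eqref{eq:Phi} would survive these operations up to sign, and Proposition~\ref{prop} shows that $\beta+\alpha e^{\lambda s}$ has none.
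So none of the three models admits a smooth strict estimating function of any dimension.
\end{exmp}

\section{Formal statement and proof of the main result}

We work under the following assumptions.

\begin{ass}\label{ass:T}
The class $\F$ is convex and $\A$ is an open interval.
There is a measurable, $\F$-integrable $V\colon\A\times\O\to\R$ such that $\bar V(\xi,F)$ has the same sign as $\xi-T(F)$.
There is a Markov kernel $(F_\xi)_{\xi\in\A}$ with $F_\xi\in\F$ and $T(F_\xi)=\xi$.
\end{ass}

\begin{ass}\label{ass:m}
The sets $\X$ and $\Theta$ are open and connected, $m$ is real analytic, and $m(\cdot,\theta)\neq m(\cdot,\tau)$ for $\theta\ne\tau$.
\end{ass}

\begin{ass}\label{ass:rank}
At some point $(x,\theta)$, the Jacobian of $\theta\mapsto\big(m(x,\theta),\nabla_xm(x,\theta)\big)$ has rank at least three.
\end{ass}

Assumption~\ref{ass:T} holds for the mean, quantiles and expectiles on the distributions with a positive density and a finite mean, with normal distributions $F_\xi$.
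Assumption~\ref{ass:rank} is what we mean by two effective covariates: the level and two slopes of the regression function can be varied independently.
The models in Example~\ref{ex:neg} satisfy Assumptions~\ref{ass:m} and~\ref{ass:rank}.

A \emph{restriction} of the model replaces $\X$ and $\Theta$ by non-empty open connected subsets.
The assumptions and strictness are inherited by restrictions.
Smooth means $C^\infty$, and we abbreviate
\[
\Delta(x,\theta,\tau)=m(x,\theta)-m(x,\tau).
\]

\begin{theorem}\label{thm}
Under Assumptions~\ref{ass:T} and~\ref{ass:m}, the following assertions hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item
An estimating function $\psi$ is unbiased if and only if
\[
\bar\psi(\theta,x,F)=h(x,\theta)\,\bar V(m(x,\theta),F)
\]
for a measurable $h\colon\X\times\Theta\to\R^\ell$, called its instrument.
It is then strict if and only if, for all $\theta\ne\tau$ and every Borel set $B\subseteq\X$ of positive measure, there is $v\in\R^\ell$ such that $v^\top h(\cdot,\theta)\,\Delta(\cdot,\theta,\tau)$ is non-negative almost everywhere on $B$ and not zero almost everywhere on $B$.
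\item
If $m$ is linearisable, then $b(x,m(x,\theta))\,V(m(x,\theta),y)$ is strict for a restriction of the model.
No restriction is needed if $\Phi$ is defined on $\X\times\A\times\Theta$ and has the sign of $\xi-m(x,\theta)$ there.
\item
Let Assumption~\ref{ass:rank} hold as well.
If the model, or a restriction of it, has a strict estimating function whose instrument is smooth on some non-empty open subset of $\X\times\Theta$, then $m$ is linearisable.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop}
The model $m(s,\alpha,\beta,\lambda)=\beta+\alpha e^{\lambda s}$ is not linearisable.
\end{proposition}

Parts (i) and (ii) are elementary.
The first half of (i) is the one-dimensional case of \citet[Theorem~4]{DFZa}.
The second half is a separation argument, and its conclusion resembles the sign representations of \citet{PaturiSimon1986}.
The substance lies in (iii).
Part (i) provides a separate linear equation along the graph of each $m(\cdot,\theta)$, and the task is to obtain one equation for all graphs.
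The use of osculating spaces to produce rational functions follows an idea of \citet{Timorin2012}.
Lemma~\ref{lem:siegel} is a separate algebraicity statement in the spirit of \citet{SharipovSukhov1996}, proved by the counting argument of \citet{Siegel1955}.

We call an analytic function $f(z)$ \emph{algebraic} if $Q(z,f(z))=0$ for a non-zero real polynomial $Q$.
Three classical facts will be used.
\begin{enumerate}[label=(F\arabic*)]
\item Germs of algebraic functions are closed under sums, products, division by non-vanishing germs and composition, and they satisfy the implicit function theorem \citep[Sections~2.9 and~8.1]{BCR1998}.
\item A smooth function of $(s,s')\in\R\times\R^n$ is analytic if it is analytic in $s$ and in $s'$ separately, with locally uniform Cauchy estimates \citep{Browder1961}.
\item A diffeomorphism between connected open subsets of the plane that maps segments into lines is projective.
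This is the local fundamental theorem of projective geometry.
\end{enumerate}

\begin{lemma}\label{lem:wronski}
Let $f(x,\eta)\in\R^\ell$ be smooth on a non-empty open set.
This set contains a product of two balls on which the following holds for fixed multi-indices $\alpha_1,\dots,\alpha_r$.
The span $E(\eta)$ of the values of $f(\cdot,\eta)$ is the same on every non-empty open subset of the $x$-ball.
For each $x$, the vectors $\partial_x^{\alpha_k}f(x,\eta)$ form a basis of $E(\eta)$, and a fixed $r\times r$ minor of this basis is non-zero.
\end{lemma}

\begin{proof}
Take a point at which the span of all $\partial_x^\alpha f$, $|\alpha|\ge0$, has maximal dimension, and choose a basis and a non-zero minor there.
Nearby, these derivatives stay independent and, by maximality, span all others.
They therefore solve a linear system of differential equations in $x$, so their span does not depend on $x$.
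It contains the values of $f(\cdot,\eta)$, and it is contained in the span of the values on any non-empty open subset.
\end{proof}

\begin{lemma}\label{lem:dep}
Let $f_1,\dots,f_n$ be analytic on a product of balls $W\times\Sigma$.
Suppose that $f_1(w,\cdot),\dots,f_n(w,\cdot)$ are algebraically dependent for all $w$ in a set that is not Lebesgue null.
Then they are dependent for every $w$, and $Q(w,f_1,\dots,f_n)=0$ for a non-zero polynomial $Q$ in $n$ variables whose coefficients are analytic on $W$.
\end{lemma}

\begin{proof}
For some degree, the monomials $\mu_1,\dots,\mu_N$ in the $f_i$ up to that degree are linearly dependent for a non-null set of $w$.
By analyticity, all determinants $\det(\mu_j(w,\sigma_i))_{i,j\le N}$ vanish for every $w$, which gives the first claim.
Take a largest minor, over all choices of the $\sigma_i$, that is not identically zero in $w$.
Border it by a further column and by a row with variable $\sigma$.
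Expanding along that row gives $Q$.
\end{proof}

\begin{lemma}\label{lem:siegel}
Let $f$ be analytic near $0\in\R^d$.
Suppose that for each $u$ in a non-empty open subset of $\R^d\setminus\{0\}$ there is an analytic curve $\gamma_u$ with $\gamma_u(0)=0$ and $\gamma_u'(0)=u$ such that the components of $(\gamma_u,f\circ\gamma_u)$ generate a field of transcendence degree one.
Then $f$ is algebraic.
\end{lemma}

\begin{proof}
The curve $(\gamma_u,f\circ\gamma_u)$ is a smooth branch of an irreducible complex algebraic curve.
For some $\delta$, the set $U$ of those $u$ for which this curve has degree at most $\delta$ is not null.
Choose $n$ with $\binom{n+d+1}{d+1}>\binom{\delta n+d}{d}$.
Then there is a non-zero polynomial $Q$ of degree at most $n$ such that $Q(z,f(z))$ vanishes to order greater than $\delta n$ at $0$.
By B\'ezout's theorem, $Q(z,f(z))$ vanishes along $\gamma_u$ for every $u\in U$.
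If it were not identically zero, its lowest homogeneous part would be a non-zero polynomial vanishing on $U$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm} \textup{(i)} and \textup{(ii)}]
Let $\psi$ be unbiased, fix $(x,\theta)$ and put $\xi=m(x,\theta)$.
If $\bar V(\xi,F)>0>\bar V(\xi,F')$, a mixture of $F$ and $F'$ annuls $\bar V(\xi,\cdot)$, and hence also $\bar\psi(\theta,x,\cdot)$.
So the ratio $\bar\psi/\bar V$ is the same at $F$ and $F'$.
Both signs occur, so this ratio is a constant $h(x,\theta)$.
It is measurable, because it can be computed from two fixed distributions with different values of $T$.
The converse is clear.

The sign condition implies strictness: take $\tau=\theta_0$ and let $B$ be the set where the density of $X$ is positive.
Conversely, let $\psi$ be strict and fix $\theta\ne\tau$ and $B$.
Let $Y$ have conditional distribution $F_{m(X,\tau)}$.
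Let the density of $X$ range over those that are positive exactly on $B$ and make $\psi(\theta,X,Y)$ integrable.
The resulting vectors $\E\,\psi(\theta,X,Y)$ form a non-empty convex set that does not contain $0$.
Hence some linear form $v^\top$ is non-negative and not identically zero on this set \citep[Theorem~11.3]{Rockafellar1970}.
If $v^\top\bar\psi(\theta,x,F_{m(x,\tau)})$ were negative on a non-null part of $B$, a density with nearly all its mass there would give a negative value.
Since this function has the sign of $v^\top h\,\Delta$, part (i) follows.

For (ii), restrict the model so that $\phi(\tau)^\top b(x,m(x,\theta))=\Phi(x,m(x,\theta),\tau)$ has the sign of $\Delta(x,\theta,\tau)$.
For $\theta\ne\tau$, the latter is non-zero almost everywhere by Assumption~\ref{ass:m}.
Now apply (i) with $v=\phi(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm} \textup{(iii)}]
Put $g=\nabla_\theta m$.
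After a restriction, $h$ is smooth, $g$ does not vanish, and the rank condition of Assumption~\ref{ass:rank} holds everywhere.
By Lemma~\ref{lem:wronski}, after restricting again and deleting redundant components, the components of $h(\cdot,\theta)$ are linearly independent on every non-empty open set.
The rank condition has two consequences.
\begin{enumerate}[label=(R\arabic*)]
\item On a level set of $m(x,\cdot)$, the map $\theta\mapsto\nabla_xm(x,\theta)$ has rank at least two.
So it maps no non-empty relatively open subset into finitely many lines.
\item On any piece of a smooth hypersurface in $\X$, the values of $g(\cdot,\theta)$ span at least two dimensions.
Otherwise $g$ and its first $x$-derivatives would span at most two.
\end{enumerate}

By (R1), after renumbering the covariates, there is a \emph{base point} $(x^*,\theta^*,\tau^*)$ in $\I=\{\Delta=0\}$ with $\partial_{x_p}\Delta\ne0$.
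From now on all variables range over small neighbourhoods of the base point, which we shrink finitely many times without comment.
To \emph{move the base point} is to replace it by a nearby point of $\I$.
The \emph{crossing set} $C(\theta,\tau)=\{x:\Delta(x,\theta,\tau)=0\}$ is an analytic graph $x_p=c(x',\theta,\tau)$ over a ball of points $x'\in\R^{p-1}$.

\step{Step 1: Equations for the crossing sets.}
We construct smooth vector-valued maps $a(x,\theta)$ and $v(\theta,\tau)$, with $v$ analytic in $\tau$, such that
\begin{align}
a(x,\theta)^\top v(\theta,\tau)&=e(x,\theta,\tau)\,\Delta(x,\theta,\tau),\label{eq:P1}\\
v(\theta,\tau)&=R\big(x,\theta,jm(x,\tau)\big)\qquad\text{for }x\in C(\theta,\tau).\label{eq:P2}
\end{align}
Here $e$ is smooth and non-vanishing, and $jm$ collects the $x$-derivatives of $m$ of orders $1,\dots,n_0$, for some $n_0$.
The map $R$ is rational in its last argument, with coefficients smooth in $(x,\theta)$ and a non-vanishing denominator.

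Since $\Delta$ changes sign across $C(\theta,\tau)$, part (i) shows that the values of $h(\cdot,\theta)$ on this set span a proper subspace $E(\theta,\tau)$ of $\R^\ell$.
Apply Lemma~\ref{lem:wronski} to $h(x',c(x',\theta,\tau),\theta)$ with $\eta=(\theta,\tau)$, and move the base point accordingly.
We have $r<\ell$, and we may assume that the non-zero minor consists of the first $r$ rows.
There is then a unique vector $v(\theta,\tau)=(v_1,\dots,v_r,1,0,\dots,0)^\top$ orthogonal to $E(\theta,\tau)$.
Cramer's rule and implicit differentiation of $\Delta=0$ give \eqref{eq:P2}.

To see that $v$ is analytic in $\tau$, use (R2) to pick $x_1,x_2\in C(\theta,\tau)$ with $g(x_1,\tau)$ and $g(x_2,\tau)$ independent.
The functions $s_k=c(x_k',\theta,\cdot)$, $k=1,2$, have gradients proportional to these vectors, so they are part of a system of analytic coordinates near $\tau$.
When $s_k$ is held fixed, \eqref{eq:P2} applies with the fixed point $x=(x_k',s_k)$.
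It shows that $v$ is analytic in the other coordinates, with locally uniform estimates.
Now (F2) applies.

The function $K=h(x,\theta)^\top v(\theta,\tau)$ vanishes on $\I$.
By the independence of the components of $h$, there are $x$ arbitrarily close to $x^*$ with $K(x,\theta^*,\tau^*)\ne0$.
For such $x$, the analytic function $K(x,\theta^*,\cdot)$ has finite order at the zeros of $\Delta(x,\theta^*,\cdot)$.
So the least order $\nu$ of vanishing of $K$ at points of $\I$ is finite.
Move the base point to where it is attained.
Then $K$ is $\Delta^\nu$ times a non-vanishing smooth function, and \eqref{eq:P1} holds with $a=\partial_{x_p}^{\nu-1}h$.

We distinguish two cases.

\emph{Case A: on some crossing set $C(\theta,\tau)$, the values of $g(\cdot,\theta)$ span at least three dimensions.}
Move the base point to this set.
The property persists for nearby parameters and, by analyticity, on every piece of their crossing sets.

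\emph{Case B: they always span two dimensions.}
Here we make a different choice of $a$ and $v$.
Let $a\neq0$ consist of three components of $g$ such that $\Lambda=(a,\partial_{x_1}a,\dots,\partial_{x_p}a)$ has rank three.
On each crossing set, $a^\top v=0$ for some $v\ne0$.
Differentiating along the set shows that $v^\top\Lambda$ is a non-zero multiple of $(0,\nabla_x\Delta^\top)$.
Normalise one component of $v$ to be one.
Then $v$ is unique and analytic, and \eqref{eq:P1} and \eqref{eq:P2} hold with $n_0=1$.
Moreover, for fixed $(x,\theta)$ and all $\tau$ with $(x,\theta,\tau)\in\I$,
\begin{equation}\label{eq:B}
\begin{gathered}
\text{$\nabla_xm(x,\tau)$ lies in a fixed affine plane, and}\\
\text{$v(\theta,\tau)$ is proportional to an affine function of $\nabla_xm(x,\tau)$.}
\end{gathered}
\end{equation}

\step{Step 2: Recovering the derivatives of $m$.}
For $w=(x,\xi)$, define the level sets
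\[
\Theta_w=\{\theta\text{ near }\theta^*:m(x,\theta)=\xi\},\qquad
L_w=\{\tau\text{ near }\tau^*:m(x,\tau)=\xi\}.
\]
As $g\ne0$, a neighbourhood of $(x^*,\tau^*)$ has analytic coordinates $(w,\sigma)$ in a product of balls $W\times\Sigma$, and we identify $L_w$ with $\{w\}\times\Sigma$.
Let $J_w$ be the field of functions on $L_w$ generated over $\R$ by all derivatives $\partial_x^\alpha m(x,\cdot)$.
We claim that, for each non-empty relatively open $U\subseteq\Theta_w$,
\begin{equation}\label{eq:gen}
J_w\text{ is generated by the components of }v(\theta,\cdot)|_{L_w},\quad\theta\in U.
\end{equation}
Let $J'$ be the field that these components generate.
By \eqref{eq:P2}, $J'\subseteq J_w$.
By \eqref{eq:P1}, for $\theta\in U$ the normal vector
\[
n_\theta=\nabla_x(a^\top v)=e\,\big(\nabla_xm(x,\theta)-\nabla_xm(x,\tau)\big)
\]
has entries in $J'$.
Implicit differentiation of $a^\top v=0$ shows that all $x'$-derivatives of $c$ at $x'$ lie in $J'$ as well.
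By (R1), infinitely many of the $n_\theta$ are pairwise non-parallel at any given $\tau\in L_w$.

Two of them determine $\nabla_xm(x,\tau)$ as the intersection of the lines $\nabla_xm(x,\theta)+\R n_\theta$.
So the first derivatives lie in $J'$.
Suppose that the derivatives of order less than $n$ lie in $J'$, and differentiate $m(x',c,\tau)=m(x',c,\theta)$ a total of $n$ times in $x'$.
This expresses the restriction of the form $D_x^nm(x,\tau)$ to the hyperplane $n_\theta^\perp$ by elements of $J'$.
A form of degree $n$ is determined by its restrictions to $n+1$ distinct hyperplanes.
So its coefficients are the unique solution of a linear system over $J'$, and they lie in $J'$.
This proves \eqref{eq:gen}.

By \eqref{eq:gen} and \eqref{eq:P2}, $J_w$ is generated by $jm(x,\cdot)$.
Its transcendence degree is therefore bounded in $w$.

\step{Step 3: Enlarging the model.}
Let $d$ be the largest transcendence degree of the fields $J_w$.
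By (R1), $d\ge2$.
Choose derivatives $z_k=\partial_x^{\alpha_k}m$, $k=1,\dots,d$, that are algebraically independent on some $L_w$.
By Lemma~\ref{lem:dep}, they are independent on $L_w$ for almost every $w$.
In Case~B, \eqref{eq:B} gives $d=2$, and we take two first derivatives with independent differentials on $L_w$.
The other first derivatives are then affine functions of these on each $L_w$.

Let $\zeta$ be one of the finitely many functions $\partial_{x_i}m$ and $\partial_{x_i}z_k$.
Lemma~\ref{lem:dep} gives a relation $Q(w,z,\zeta)=0$.
Choose it of least degree in $\zeta$.
This degree is positive, and $\partial_\zeta Q(w,z,\zeta)$ is not identically zero as a function of $(x,\tau)$.
The projection of $\I$ to the variables $(x,\tau)$ is open, so we can move the base point to where none of these partial derivatives vanishes.
The implicit function theorem then yields
\[
\partial_{x_i}m=\rho_{i0}(x,m,z),\qquad\partial_{x_i}z_k=\rho_{ik}(x,m,z),
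\]
with all $\rho_{ik}$ in the following ring $\N$.
It consists of the analytic functions on a product of balls $W\times Z$, $Z\subseteq\R^d$, that satisfy a non-trivial polynomial equation with coefficients analytic in $w$ and polynomial in $z$.
We arrange that $z(L_w)\subseteq Z$ for all $w\in W$.
Differentiating a minimal equation shows that $\N$ is closed under partial derivatives.
By Lemma~\ref{lem:dep}, its elements are algebraic in $z$ for every fixed $w$.

For almost every $w$ we have the following \emph{transfer principle}: an algebraic function $f$ on $Z$ that vanishes on $z(L_w)$ is zero.
Indeed, if $f\ne0$, the constant term of a minimal equation for $f$ is a non-zero polynomial in $z$.
It would vanish on $z(L_w)$, contrary to algebraic independence.

Consider the vector fields
\[
D_i=\partial_{x_i}+\rho_{i0}\,\partial_\xi+\sum_{k=1}^d\rho_{ik}\,\partial_{z_k},\qquad i=1,\dots,p,
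\]
on $W\times Z$.
They are tangent to the manifolds $x\mapsto(x,m(x,\tau),z(x,\tau))$.
The coefficients of their commutators lie in $\N$ and vanish on these manifolds, as do the functions $D^{\alpha_k}\xi-z_k$.
By the transfer principle and continuity, all of them vanish identically.
Frobenius' theorem now gives analytic integral manifolds
\[
x\mapsto\big(x,M(x,t),\hat z(x,t)\big),\qquad t=\big(M(x^*,t),\hat z(x^*,t)\big)\in\R^{d+1},
\]
with $\hat z_k=\partial_x^{\alpha_k}M$.
This enlarged model contains the original one: $m(x,\tau)=M(x,\iota(\tau))$, where $\iota(\tau)=(m,z)(x^*,\tau)$.
In particular it inherits the rank condition near $(x^*,t^*)$, where $t^*=\iota(\tau^*)$.
Since $t$ consists of derivatives of $M(\cdot,t)$ at $x^*$, the components of $G(\cdot,t)=\nabla_tM(\cdot,t)$ are linearly independent on every non-empty open set.

The map $(x,t)\mapsto(x,M,\hat z)$ is a local diffeomorphism.
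Hence, for $w=(x,\xi)$, the hypersurface
\[
H_w=\{t:M(x,t)=\xi\}
\]
has the coordinates $\hat z(x,\cdot)\in Z$.
We call a function \emph{algebraic on $H_w$} if it is algebraic in these coordinates.
All derivatives $\partial_x^\alpha M=D^\alpha\xi$ have this property.

Next we extend $v$ to the enlarged model.
On $C(\theta,\tau)$, the function $x\mapsto R(x,\theta,jm(x,\tau))$ is orthogonal to $a(x,\theta)$, and it is annulled by the tangent fields $\partial_{x_i}-(\partial_{x_i}\Delta/\partial_{x_p}\Delta)\,\partial_{x_p}$.
For fixed $(x,\theta)$ and $w=(x,m(x,\theta))$, these statements are rational relations among the $x$-derivatives of $m$ on $L_w$.
By the transfer principle, the same relations hold for the derivatives of $M$ on $H_w$, for almost all $(x,\theta)$ and then for all by continuity.
Thus $R(x,\theta,jM(x,t))$ has a constant value $\hat v(\theta,t)$ along $C(\theta,t)=\{x:m(x,\theta)=M(x,t)\}$, and $a^\top\hat v=0$ on this set.
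We have $\hat v(\theta,\iota(\tau))=v(\theta,\tau)$, so $\partial_{x_p}(a^\top\hat v)\ne0$ at the base point.
Consequently
\begin{gather}
a(x,\theta)^\top\hat v(\theta,t)=\hat e(x,\theta,t)\big(m(x,\theta)-M(x,t)\big),\qquad\hat e\ne0,\label{eq:Q1}\\
\hat v(\theta,\cdot)\text{ is algebraic on }H_w\text{ whenever }\theta\in\Theta_w.\label{eq:Q2}
\end{gather}
The argument of Step~1 shows that $\hat v$ is analytic in $t$.
In Case~B, by \eqref{eq:B}, the map in \eqref{eq:Q2} is even proportional to an affine function of the coordinates.

\step{Step 4: Removing the condition $\theta\in\Theta_w$.}
We show that there are non-empty open sets $\Theta'$ and $W'\subseteq W$, with $\Theta'$ as close to $\theta^*$ as we wish, such that
\begin{equation}\label{eq:key}
\hat v(\theta,\cdot)\text{ is algebraic on }H_w\text{ for all }(\theta,w)\in\Theta'\times W'.
\end{equation}
Choose $x_0^*,\dots,x_d^*\in C(\theta^*,\tau^*)$ near $x^*$ such that any two of the vectors $g(x_i^*,\theta^*)$ are independent, and in Case~A any three.
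This is possible, because each requirement fails only on a proper analytic subset.
Let $(x_0,\dots,x_d,t)$ be close to $(x_0^*,\dots,x_d^*,t^*)$, and put
\[
w_i=(x_i,M(x_i,t)),\qquad H_i=H_{w_i},\qquad z^i=\hat z(x_i,\cdot).
\]
By the implicit function theorem, any two of the sets $\Theta_{w_i}$ intersect, and in Case~A any three do.

\emph{Curves.}
Suppose that $G(x_1,t),\dots,G(x_d,t)$ are independent.
Then $\gamma=H_1\cap\dots\cap H_d$ is a smooth curve near $t$, whose tangent $u$ is orthogonal to these vectors.
Fix $i\in\{1,\dots,d\}$, and for each other $k\in\{1,\dots,d\}$ choose $\vartheta_k\in\Theta_{w_i}\cap\Theta_{w_k}$.
By \eqref{eq:Q1}, the $d-1$ functions $a(x_k,\vartheta_k)^\top\hat v(\vartheta_k,\cdot)$ cut out $\gamma$ in $H_i$ and have independent differentials there.
By \eqref{eq:Q2}, they are algebraic on $H_i$.
By (F1), $z^i|_\gamma$ therefore generates a field of transcendence degree one, and every function algebraic on $H_i$ restricts to a function on $\gamma$ that is algebraic over this field.
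In Case~B, $\gamma$ is a straight line in the coordinates $z^1$.

\emph{Directions.}
Take $t=t^*$, and choose $x_1,\dots,x_d$ so that the $G(x_i,t)$ are independent and, for each $i$, they span $\R^{d+1}$ together with the first $x$-derivatives of $G$ at $x_i$.
Each of these conditions can be met somewhere, because the values of $G(\cdot,t)$ span $\R^{d+1}$ and $M$ satisfies the rank condition.
By analyticity they hold simultaneously on a dense set.
They imply that $\nabla_x(u^\top G)(x_i,t)\ne0$ for each $i$.
By (R1) we can choose $\theta\in\Theta_{w_2}$ near $\theta^*$ such that the normal of $C(\theta,t)$ at $x_2$ is not parallel to $\nabla_x(u^\top G)(x_2,t)$.
Then
\begin{equation}\label{eq:trans}
\text{the restriction of $u^\top G(\cdot,t)$ to $C(\theta,t)$ has non-zero differential at $x_2$.}
\end{equation}
All these conditions persist when $(x_1,\theta,t)$ is perturbed and $x_2$ is adjusted to stay on $C(\theta,t)$.
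The resulting pairs $(\theta,w_1)$ contain a product of non-empty open sets $\Theta'\times W'$.

Fix such a triple $(x_1,\theta,t)$, and let $u'$ be tangent to $H_1$ at $t$ and close to $u$.
By the implicit function theorem, we can move $x_2$ within $C(\theta,t)$, and $x_3,\dots,x_d$ freely, so that $u'$ is orthogonal to all $G(x_i,t)$.
We obtain curves $\gamma\subseteq H_1$ through $t$ whose tangents fill an open set, and for each of them $\theta\in\Theta_{w_2}$.

\emph{Conclusion in Case A.}
Consider one of these curves, with tangent $u'$.
Choose $x_0$ near $x_0^*$ such that $u'$ is not orthogonal to $G(x_0,t)$, and choose $\vartheta\in\Theta_{w_0}\cap\Theta_{w_1}\cap\Theta_{w_2}$.
By \eqref{eq:Q1}, the function $a(x_0,\vartheta)^\top\hat v(\vartheta,\cdot)$ is not constant on $\gamma$.
By \eqref{eq:Q2}, its restriction to $\gamma$ is algebraic both over $\R(z^1|_\gamma)$ and over $\R(z^2|_\gamma)$.
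These two fields have transcendence degree one, so they have the same algebraic closure.
Since $\theta\in\Theta_{w_2}$, the components of $\hat v(\theta,\cdot)|_\gamma$ are algebraic over the second field, and hence over the first.
Lemma~\ref{lem:siegel}, applied in the coordinates $z^1$, shows that $\hat v(\theta,\cdot)$ is algebraic on $H_1$ near $t$.
By analyticity, it is algebraic on all of $H_1$.

\emph{Conclusion in Case B.}
Now $f=\hat v(\theta,\cdot)|_{H_1}$ maps a plane domain into an affine plane.
Its differential at $t$ is injective.
Indeed, by \eqref{eq:Q1}, a vector in the kernel is orthogonal to $G(x,t)$ for all $x\in C(\theta,t)$.
Being also orthogonal to $G(x_1,t)$, it is a multiple of $u$, and so it is zero by \eqref{eq:trans}.
Again by \eqref{eq:Q1}, $f$ maps each of the lines $\gamma$ into the line given by $a(x_2,\theta)^\top v=0$.
We may also vary $t$ within $H_1$.
Thus, in the coordinates $z^1$, the first and second directional derivatives of $f$ are parallel for an open set of points and directions, and by analyticity for all of them.
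So $f$ maps segments near $t$ into lines.
By (F3) it is projective, and in particular algebraic.
This proves \eqref{eq:key} in both cases.

\step{Step 5: The implicit equation.}
The points $w$ for which $\Theta_w$ meets $\Theta'$ form a non-empty open subset of $W$.
Choose one of them, $w^\circ=(x^\circ,\xi^\circ)$, such that $J_{w^\circ}$ has transcendence degree $d$.
By \eqref{eq:gen}, there are components $f_1,\dots,f_d$ of maps $v(\theta,\cdot)$, $\theta\in\Theta'$, that are algebraically independent on $L_{w^\circ}$.
Put $f_0=a(x^\circ,\theta)^\top v(\theta,\cdot)$ for some $\theta\in\Theta'\cap\Theta_{w^\circ}$.
By \eqref{eq:P1}, $f_0$ vanishes on $L_{w^\circ}$, but not identically.
Hence $f_0,\dots,f_d$ are algebraically independent on a ball around $\tau^*$.
Otherwise we could divide a relation by the largest possible power of $f_0$ and restrict it to $L_{w^\circ}$.

On the other hand, let $w\in W'$.
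By \eqref{eq:key}, the extensions of $f_0,\dots,f_d$ to the enlarged model are $d+1$ algebraic functions of the $d$ coordinates on $H_w$.
So they are algebraically dependent on $H_w$.
Since $\iota(L_w)\subseteq H_w$, the $f_k$ are dependent on $L_w$.
Lemma~\ref{lem:dep} gives a non-zero polynomial $Q$, with coefficients analytic in $w$, such that
\[
\Psi(x,\xi,\tau)=Q\big(x,\xi,f_0(\tau),\dots,f_d(\tau)\big)
\]
vanishes for $\xi=m(x,\tau)$.
The function $\Psi$ is a finite sum of products as in \eqref{eq:Phi}.
It is not identically zero, because the $f_k$ are independent.
By analyticity there is a least $n\geq1$ such that $\partial_\xi^n\Psi$ does not vanish identically on $\{\xi=m(x,\tau)\}$.
Near a point of this set where it is non-zero, one of $\pm\partial_\xi^{n-1}\Psi$ satisfies \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $\theta=(\alpha,\beta,\lambda)$ and suppose that \eqref{eq:Phi} holds.
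We may assume that the $b_j$ are linearly independent.
As $\phi(\theta)\ne0$, the values of $s\mapsto b(s,m(s,\theta))$ span a proper subspace $E(\theta)$.
Take the basis of $E(\theta)$ from Lemma~\ref{lem:wronski}, and normalise it so that the submatrix belonging to the non-zero minor is the identity.
Its entries are then analytic functions of $\theta$ alone.
On the surface $\{\theta:m(s,\theta)=\xi\}$ we have $\partial_s^nm=\lambda^n(\xi-\beta)$ for $n\ge1$.
So on each such surface the entries are rational functions of $(\beta,\lambda)$.

If $E$ did not depend on $\alpha$, then by varying $s$ and $\alpha$ we would find an open set on which $b$ takes values in a proper subspace.
Hence some entry $f$ has $\partial_\alpha f\ne0$ at a point with $\alpha\lambda\ne0$.
Consider the surfaces through this point as $s$ varies.
For fixed $\lambda$, they give the lines on which $\beta+\alpha e^{\lambda s}$ is constant, and Lemma~\ref{lem:siegel} shows that $f$ is algebraic in $(\alpha,\beta)$.
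For fixed $\beta$, they give the lines on which $\log|\alpha|+\lambda s$ is constant, and $f$ is algebraic in $(\log|\alpha|,\lambda)$.
By (F1), the non-constant function $\alpha\mapsto f(\alpha,\beta,\lambda)$ is thus algebraic both in $\alpha$ and in $\log|\alpha|$.
This would make the logarithm algebraic, a contradiction.
\end{proof}

\begin{rem}\label{rem:rank}
Assumption~\ref{ass:rank} cannot be weakened to rank two.
Consider $\beta+\alpha e^{\lambda s}$ with $\alpha,\lambda>0$ and the single covariate $s$.
The difference of two distinct such curves has at most two real zeros, so a polynomial of degree at most two reproduces its sign almost everywhere.
By Theorem~\ref{thm}~(i), the instruments $(1,s,s^2)$ give a strict estimating function, although the model is not linearisable.
In particular, three moment conditions identify the logistic curve with unknown ceiling in one covariate, whereas no finite number of smooth ones does so in two.
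\end{rem}

\begin{rem}\label{rem:laws}
The false roots do not rely on unusual error distributions.
The proof of (i) uses only the kernel $F_\xi$, so for the mean, quantiles and expectiles they occur with homoskedastic normal errors.
If $h(\cdot,\theta)$ is analytic on $\X$, the sign condition for $B=\X$ implies the condition for every $B$.
In that case a false root also occurs under a covariate density that is positive on all of $\X$.
\end{rem}

\begin{rem}\label{rem:scope}
Theorem~\ref{thm} concerns instruments that are valid for every covariate density, which is the guarantee that M-estimators enjoy.
It does not exclude instruments tailored to one covariate distribution, or a number of instruments that grows with the sample size.
Smoothness is needed on a single open set only, so splines and indicators of cells are covered.
We do not know whether part (iii) holds for merely measurable instruments, and the proof does not determine the least possible $\ell$.
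\end{rem}

\end{document}
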